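\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\curl}{\operatorname{curl}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[]{An auxiliary space preconditioner for $H(\curl)$ with arbitrary conductivity and arbitrary trace constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

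\begin{abstract}
Coupled problems often impose constraints on embedded structures whose geometry is as fine as the mesh. In $H^1$ and $H(\div)$ such problems can be passed to a graph Laplacian solver. We treat the remaining case, $\curl\curl+\beta$, for lowest order edge elements on a shape-regular mesh with $N$ tetrahedra of a fixed, topologically trivial Lipschitz polyhedron. The positive, elementwise constant coefficient $\beta$ is arbitrary, and so is the set of edges where the trace is constrained or penalized. We construct a preconditioner with condition number at most $3$ that is applied in $N\exp(O(\sqrt{\log N}))$ exact arithmetic operations, after a randomized setup of nearly linear cost. These bounds do not depend on $\beta$ or on the constraints. The same holds for the Schur complement of the Lagrange multiplier. With extra logarithmic factors we also treat an arbitrary coefficient in the curl term, for constant $\beta$ and no constraints, and the powers $(I+\curl\curl)^s$, $|s|\le1$, on any union of elements with purely essential or purely natural boundary conditions.
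\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the fast solution of $H(\curl)$ problems whose geometry is as complicated as the mesh allows. Let $\Omega\subset\R^3$ be a bounded, simply connected Lipschitz polyhedron with connected boundary, and consider
\begin{equation}\label{eq:problem}
\curl\curl\sigma+\beta\sigma=F\quad\text{in }\Omega\setminus\Gamma,\qquad \sigma\cdot t=0\quad\text{on }\Gamma,
\end{equation}
with natural conditions on $\partial\Omega\setminus\Gamma$. We understand \eqref{eq:problem} in the space of lowest order edge elements on a shape-regular mesh with $N$ tetrahedra. The mesh may be graded, and it need not come from a hierarchy. The coefficient $\beta>0$ is constant on each element, and $\Gamma$ is a set of mesh edges with tangents $t$. Nothing else is assumed about $\beta$ and $\Gamma$. In an eddy current model, $\beta$ is a scaled conductivity and $\Gamma$ consists of perfect conductors. These may be solids, sheets or wires, wound and connected in any way.

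Our starting point is the work of B\ae rland \cite{baerland} on problems in which a trace constraint is enforced by a Lagrange multiplier. They lead to matrices of the form
\begin{equation}\label{eq:saddle}
\mathcal A=\begin{pmatrix}\Lambda&\mathsf T^T\\ \mathsf T&-\rho^{-1}\end{pmatrix},\qquad S=\mathsf T\Lambda^{-1}\mathsf T^T+\rho^{-1}.
\end{equation}
Here $\Lambda$ is the unconstrained stiffness matrix, $\mathsf T$ is the trace on $\Gamma$, and $\rho$ is a diagonal coupling parameter, infinite for an exact constraint. If $\Lambda$ is a Laplacian and $\Gamma$ is a fixed regular hypersurface, then $S$ behaves like $(-\Delta_\Gamma)^{-1/2}$. B\ae rland preconditions such operators through an auxiliary space, with a differential operator as transfer, and is led to fractional powers of the $H(\div)$ operator. For curves in three dimensions, see \cite{kuchta,dimola}. Once $S$ is replaced by an operator intrinsic to $\Gamma$, however, the constants depend on the shape of $\Gamma$. We want to remove this dependence.

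For two of the three spaces in the de Rham complex the tools exist. Linear elements in $H^1$ give matrices that are spectrally equivalent to a weighted graph Laplacian plus a diagonal, whatever the coefficients and constraints \cite{bhv}. Such systems are solved in nearly linear time \cite{st,ks}. After mass lumping, the lowest order $H(\div)$ problem reduces to the same form on the dual graph. In $H(\curl)$ each face couples three edges, and no such direct reduction is available. On general two-dimensional complexes, equations in the discrete curl are in fact as hard as general sparse linear systems \cite{dkpz}.

Preconditioners for \eqref{eq:problem} have a long history. Multigrid \cite{hiptmair98,afw} and the nodal auxiliary space method of Hiptmair and Xu \cite{hx} are optimal for constant coefficients on a fixed domain. The estimates for jumping coefficients in \cite{xuzhu,hu} refer to a fixed partition into subdomains. When $\Gamma$ varies with the mesh, the condition number of the Hiptmair--Xu method can be of order $h^{-2}$; see Remark~\ref{rem:hx}. Nested dissection is insensitive to $\beta$ and $\Gamma$, but in its standard form needs $O(N^2)$ operations for the factorization and $O(N^{4/3})$ for each solve \cite{mttv}. For the combinatorial $1$-Laplacian of a complex in $\R^3$, nearly linear solvers are known for collapsible complexes \cite{cfmnpw}, and for their subcomplexes with a factor polynomial in the first Betti number \cite{bn}. Ding and Zhang \cite{dz} avoid topological restrictions for a class of well-shaped complexes, at a cost that is a power of $N$ larger than one. We know of no earlier $N^{1+o(1)}$ bound for \eqref{eq:problem} that is uniform in $\beta$ and $\Gamma$.

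We prove such a bound. Put
\[
\W(N)=N\exp\bigl(C\sqrt{\log N}\bigr),
\]
where $C$ depends only on $\Omega$ and the shape regularity. Theorem~\ref{thm:main} gives a preconditioner for \eqref{eq:problem} with condition number at most $3$ and cost $\W(N)$. Theorem~\ref{thm:trace} does the same for the Schur complement $S$, for every $\Gamma$ and $\rho$. Theorem~\ref{thm:alpha} treats an arbitrary coefficient in the curl term when $\beta$ is constant and $\Gamma$ is empty, with an extra factor logarithmic in the condition number. As consequences we obtain the fractional powers of $I+\curl\curl$ on arbitrary unions of elements, and a solver for the $1$-Laplacian of any subcomplex of a quasi-uniform mesh, whose cost does not depend on the Betti numbers.

The construction has two steps. Following \cite{hx}, we write an edge field as the sum of a nodal vector field $u$, a gradient, and a remainder. We do not estimate the three parts separately. Instead we eliminate the scalar potential by a graph Laplacian solve, which becomes part of the transfer operator. What remains for $u$ is a vector Laplacian plus a nonlocal form $\Phi$, which measures the circulation of $u$ around conducting loops.

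The second step is a multilevel method for this nonlocal operator. Its level with coarsening factor $H$ uses fields that are constant on aggregates of up to about $H^3$ vertices, and is visited roughly $H$ times. So $\Phi$ has to be applied there in about $N/H$ operations, although it depends on the whole fine geometry. This is possible because a constant field has only three parameters. After three cell problems have been solved on an aggregate, what is left is an ordinary graph energy, whose Schur complement on the boundary of the aggregate has a sparse approximation. The boundaries of all aggregates contain $O(N/H)$ vertices, which is just the bound required.

Several ingredients are borrowed. The polynomial recursion is that of \cite{av} and \cite{st}. The cell problems resemble those of multiscale finite elements \cite{houwu}, and sparse Schur complements on separators are used for planar flow problems in \cite{dong}. The aggregates combine the partitions of \cite{bs,cdpx} with the random shift of \cite{arora}.

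The results are operation counts in exact arithmetic, and $N$ is always the size of the whole mesh. We do not study rounding errors or report experiments, and the constants may be large. The case where both coefficients are arbitrary is not covered.

Section~\ref{sec:prelim} fixes notation and states the results on graphs that we use. Section~\ref{sec:aux} reduces the problem to the nonlocal nodal operator, and section~\ref{sec:multi} constructs the multilevel method for it. The main theorems are assembled in section~\ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}

We scale so that $\Omega\subset[0,1]^3$. The mesh is conforming and has $N\ge2$ elements. We write $T$, $f$, $e$ for elements, faces and edges, and $h_T$, $h_f$, $h_e$ for their diameters. Edges and faces have fixed orientations. The set of vertices is $\N$. For $\nu\in\N$, let $\omega_\nu$ be the union of the elements at $\nu$ and $h_\nu$ their largest diameter. Constants denoted by $C$, or hidden in $\lesssim$ and $\simeq$, depend only on $\Omega$ and the shape regularity. They may change from line to line, and the algorithms may use their values. We identify quadratic forms with their symmetric matrices.

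Let $V_h$ be the lowest order N\'ed\'elec space, with basis $\phi_e$ and degrees of freedom $\sigma_e=\int_e\sigma\cdot t$. Let $\phi_f$ be the Raviart--Thomas basis with unit fluxes. Then $\curl\sigma=\sum_f(\Cm\sigma)_f\phi_f$, where $\Cm$ is the face--edge incidence matrix. By scaling,
\begin{equation}\label{eq:scaling}
\norm{\sigma}_T^2\simeq h_T\sum_{e\subset T}\sigma_e^2,\qquad
\norm{\curl\sigma}_T^2\simeq h_T^{-1}\sum_{f\subset T}(\Cm\sigma)_f^2,\qquad \norm{\phi_f}^2\simeq h_f^{-1}.
\end{equation}
Here $\norm{\cdot}$ is the $L^2$ norm, and $\norm{\cdot}_1$ will be the $H^1(\Omega)$ norm.

The auxiliary space $X$ consists of the continuous piecewise linear vector fields. Given numbers $m_\nu$ with $h_\nu^3\lesssim m_\nu\lesssim h_\nu$, we set
\[
\norm{u}_X^2=\sum_\nu h_\nu|u_\nu|^2,\qquad
a(u)=\sum_{e=[\nu,\mu]}h_e|u_\nu-u_\mu|^2+\sum_\nu m_\nu|u_\nu|^2 .
\]
Since $h_\nu|u_\nu|^2\lesssim\norm{u}_{L^6(\omega_\nu)}^2$, H\"older's inequality gives, for any set $\N'$ of vertices,
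\begin{equation}\label{eq:holder}
\sum_{\nu\in\N'}h_\nu|u_\nu|^2\lesssim|\N'|^{2/3}\norm{u}^2_{L^6(\bigcup_{\nu\in\N'}\omega_\nu)}.
\end{equation}
Together with scaling and Sobolev's inequality, this shows that
\begin{equation}\label{eq:aX}
\norm{u}_1^2\lesssim a(u)\lesssim\norm{u}_X^2\lesssim N^{2/3}a(u).
\end{equation}

We count operations on real numbers at unit cost, including the floor, logarithm and bit operations customary for octrees. We write $\Ot(M)$ for $CM\log^CN$. An operator is \emph{available at cost $M$} if a randomized setup produces it with probability at least $1-1/N$, and the setup and each application take at most $M$ operations. After the setup it is a fixed linear operator. Every randomized routine below is called at most polynomially many times in $N$, with failure probability a sufficiently high power of $1/N$. We therefore argue on the event that all calls succeed. Note that $\W(N)$ absorbs powers of $\log N$.

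We use the auxiliary space lemma in the following form, cf.\ \cite{xu,hx}. If the matrices $A_i$ are positive definite and the ranges of the matrices $P_i$ span the whole space, then
\begin{equation}\label{eq:asl}
y^T\Bigl(\sum_iP_iA_i^{-1}P_i^T\Bigr)^{-1}y=\min\Bigl\{\sum_iy_i^TA_iy_i:\ \sum_iP_iy_i=y\Bigr\}.
\end{equation}

Let $0<\eps\le\frac12$. A symmetric $B$ is an \emph{$\eps$-inverse} of a positive definite $A$ if $(1-\eps)A^{-1}\le B\le(1+\eps)A^{-1}$. Equivalently, $I-BA$ has norm at most $\eps$ in the $A$-norm. If $\lambda_0A^{-1}\le B\le\lambda_1A^{-1}$ with $\lambda_0>0$, then Chebyshev iteration with zero initial guess defines an $\eps$-inverse that uses
\begin{equation}\label{eq:cheb}
O\bigl(\sqrt{\lambda_1/\lambda_0}\,\log(1/\eps)\bigr)
\end{equation}
applications of $A$ and $B$. Partial minima of quadratic forms will be approximated as follows.

\begin{lemma}\label{lem:min}
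Let $\mathcal J(x,y)$ be a nonnegative quadratic form such that $A=\mathcal J(0,\cdot)$ is positive definite, and put $\mathcal J_*(x)=\min_y\mathcal J(x,y)$. Let $E_0$ be linear, let $B$ be an $\eps$-inverse of $A$, and set $Ex=E_0x-\frac12B\nabla_y\mathcal J(x,E_0x)$. Then
\[
\mathcal J_*(x)\le\mathcal J(x,Ex)\le\mathcal J_*(x)+\eps^2\mathcal J(x,E_0x).
\]
The matrix of $x\mapsto\mathcal J(x,Ex)$ is applied by a bounded number of applications of $B$, $\mathcal J$, $E_0$ and $E_0^T$.
\end{lemma}
\begin{proof}
If $y_*$ is the minimizer, then $\mathcal J(x,y)=\mathcal J_*(x)+\norm{y-y_*}_A^2$ and $Ex-y_*=(I-BA)(E_0x-y_*)$. This gives the inequalities. The matrix in question is $\binom{I}{E}^T\mathcal J\binom{I}{E}$.
\end{proof}

\subsection{Networks}
A \emph{network} is a finite connected multigraph with oriented links $l$, weights $c_l>0$, and a distinguished node, the ground. We speak of nodes and links to keep them apart from the vertices and edges of the mesh. For a function $\psi$ on the nodes, $(d\psi)_l$ is its increment along $l$. A \emph{potential} is a function on the nodes that vanishes at the ground. We put $\norm{g}_c^2=\sum_lc_lg_l^2$. The matrix $L=d^T\diag(c)\,d$ is positive definite on potentials.

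The first part of the next theorem follows from the approximate Cholesky factorization of Kyng and Sachdeva \cite{ks} and \eqref{eq:cheb}. The second part is the approximate Schur complement theorem of Durfee, Kyng, Peebles, Rao and Sachdeva \cite{dkprs}.

\begin{theorem}\label{thm:graph}
For a network with $m\lesssim N$ links and arbitrary positive weights, the following can be done in $\Ot(m)$ operations, with failure probability any fixed power of $1/N$.
\begin{enumerate}
\item[(i)] Construct, and then apply, an $N^{-1}$-inverse of $L$.
\item[(ii)] Given $k\ge1$ nodes, called terminals, let $\Sigma(\varphi)$ be the minimum of $\norm{d\psi}_c^2$ over all node functions $\psi$ equal to $\varphi$ on the terminals. Construct a weighted graph on the terminals, with $\Ot(k)$ links, whose energy $\widetilde\Sigma$ satisfies $\frac12\Sigma\le\widetilde\Sigma\le2\Sigma$.
\end{enumerate}
\end{theorem}

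Our networks are driven by a vector field.

\begin{mydef}\label{def:attached}
A network is \emph{attached to the mesh} if each link $l$ is assigned a vertex $\nu(l)\in\N$ and a vector $t_l\in\R^3$ such that:
\begin{enumerate}
\item[(N1)] at most $C$ links are assigned to any vertex;
\item[(N2)] for each node $x$ other than the ground there is a vertex $\mu(x)$ such that every link at $x$ is assigned to $\mu(x)$ or to a neighbour of $\mu(x)$;
\item[(N3)] $c_l|t_l|^2\le Ch_{\nu(l)}$.
\end{enumerate}
For $u\in X$ we then define
\[
(Pu)_l=t_l\cdot u_{\nu(l)},\qquad \Phi(u)=\min_\psi\norm{Pu-d\psi}_c^2 .
\]
\end{mydef}

No lower bound on the weights is required. By (N1) and (N3),
\begin{equation}\label{eq:Pbound}
\Phi(u)\le\norm{Pu}_c^2\le\sum_lc_l|t_l|^2|u_{\nu(l)}|^2\lesssim\norm{u}_X^2 .
\end{equation}

\section{Auxiliary space preconditioner}\label{sec:aux}

In this section we reduce the $H(\curl)$ problem to the form $a+\Phi$ on $X$. We treat two cases together. Each consists of a graph and a form $K$ on vectors indexed by its links. The second case is dual to the first, and is needed when the coefficient sits in the curl term.

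\emph{Edge case.} The nodes are the mesh vertices, one of which is the ground, and the links are the edges. Let $\nu(e)$ be the initial vertex of $e$, and $t_e$ the vector from the initial to the final vertex. We take $m_\nu=h_\nu^3$, identify link vectors with elements of $V_h$, and put $K(y)=\norm{\curl y}^2$.

\emph{Face case.} The nodes are the elements and the exterior of $\Omega$, which is the ground. Each face links its two sides. Let $\nu(f)$ be a vertex of $f$ and $t_f=\int_\Omega\phi_f$. We take $m_\nu=h_\nu$ on $\partial\Omega$ and $m_\nu=h_\nu^3$ elsewhere, and put $K(y)=\sum_eh_e^{-1}(\Cm^Ty)_e^2$.

In both cases let $D=\diag(D_l)$ with $D_l=h_l^{-1}$. Since $|t_l|\lesssim h_l$, any weights $0<c_l\le D_l$ give a network attached to the mesh, with uniform constants. Moreover,
\begin{equation}\label{eq:Kbasic}
K(d\psi)=0,\qquad K(y)\lesssim\norm{y}_D^2 .
\end{equation}
The edge case of the next lemma is the discrete regular decomposition of \cite{hx}.

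\begin{lemma}\label{lem:regular}
In both cases, for every link vector $y$,
\[
K(y)\simeq\min_{u\in X,\ \psi}\bigl\{a(u)+\norm{y-Pu-d\psi}_D^2\bigr\}.
\]
\end{lemma}
\begin{proof}
To bound $K(y)$ from above it suffices, by \eqref{eq:Kbasic}, to find for each $u\in X$ a vector $y^0$ with $K(y^0)+\norm{y^0-Pu}_D^2\lesssim a(u)$. In the edge case let $y^0=\pi_hu$, where $\pi_h$ is the canonical edge interpolant. Then $\curl y^0=\curl u$, and $(y^0-Pu)_e=\frac12t_e\cdot(u_\mu-u_\nu)$ for $e=[\nu,\mu]$. Both terms are therefore bounded as required.

In the face case let $u^0$ be $u$ with its boundary values set to zero. The choice of $m_\nu$ gives $\norm{u-u^0}_X^2\le a(u)$, and hence $a(u^0)+\norm{P(u-u^0)}_D^2\lesssim a(u)$. Put $y^0_f=(u^0,\phi_f)$. Then
\[
(\Cm^Ty^0)_e=(u^0,\curl\phi_e)=(\curl u^0,\phi_e),\qquad (y^0-Pu^0)_f=(u^0-u^0_{\nu(f)},\phi_f),
\]
and \eqref{eq:scaling} shows that $K(y^0)+\norm{y^0-Pu^0}_D^2\lesssim\norm{\nabla u^0}^2\lesssim a(u)$.

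For the converse we will choose a field $v\in H^1(\Omega)^3$ with $\norm{v}_1^2\lesssim K(y)$, belonging to $H^1_0(\Omega)^3$ in the face case, and let $u_\nu$ be its mean over $\omega_\nu$. The Poincar\'e and Friedrichs inequalities on vertex patches then give
\begin{equation}\label{eq:clement}
\norm{v-u_\nu}_{\omega_\nu}\lesssim h_\nu\norm{\nabla v}_{\omega_\nu},\qquad a(u)\lesssim\norm{v}_1^2 .
\end{equation}
We use the regular potentials of \cite{cm}. Every $j\in\curl H(\curl;\Omega)$ equals $\curl v$ with $v\in H^1(\Omega)^3$ and $\norm{v}_1\lesssim\norm{j}$. Since $\Omega$ is simply connected, the same holds with $v\in H^1_0(\Omega)^3$ for every $j\in L^2(\Omega)^3$ orthogonal to $\nabla H^1(\Omega)$.

In the edge case choose $v$ with $\curl v=\curl y$. As $\curl v$ is elementwise constant, $\pi_hv$ is well defined, $\curl\pi_hv=\curl v$, and $\norm{v-\pi_hv}_T\lesssim h_T\norm{\nabla v}_T$; see \cite[Lemma 4.6]{hiptmair02}. Simple connectivity gives $y=\pi_hv+d\psi$ for some $\psi$. For $e\subset T$,
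\[
h_e^{-1}(\pi_hv-Pu)_e^2\lesssim h_T^{-2}\norm{\pi_hv-u_{\nu(e)}}_T^2\lesssim\norm{\nabla v}^2_{\omega_{\nu(e)}},
\]
and we sum over $e$.

In the face case let $\pi:L^2(\Omega)^3\to V_h$ be a uniformly bounded projection that maps gradients to discrete gradients \cite{eg}. Define $j\in L^2(\Omega)^3$ by $(j,\tau)=\sum_e(\Cm^Ty)_e(\pi\tau)_e$. Then $\norm{j}^2\lesssim K(y)$ by \eqref{eq:scaling}, and $j$ is orthogonal to gradients. Choose $v\in H^1_0(\Omega)^3$ with $\curl v=j$, and put $y'_f=(v,\phi_f)$. We have $(\Cm^Ty')_e=(j,\phi_e)=(\Cm^Ty)_e$. Since $\partial\Omega$ is connected, the range of $\Cm$ consists of all divergence free fluxes, that is, it equals $\ker d^T$. Hence $y=y'+d\psi$ for some $\psi$. Finally, $(y'-Pu)_f=(v-u_{\nu(f)},\phi_f)$, so \eqref{eq:scaling} and \eqref{eq:clement} give $\norm{y'-Pu}_D\lesssim\norm{\nabla v}$.
\end{proof}

Now let arbitrary weights $w_l\in(0,\infty]$ be given. Let $Y$ be the space of link vectors that vanish where $w_l=\infty$, and define on $Y$
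\[
K_w(y)=K(y)+\norm{y}_w^2,\qquad \norm{y}_w^2=\sum_{w_l<\infty}w_ly_l^2 .
\]
We put $\theta_l=D_l/(D_l+w_l)$ and $\Theta=\diag(\theta_l)$, so that $\Theta$ maps into $Y$. The network is given the weights $c_l=(1-\theta_l)D_l\in(0,D_l]$. Completing the square on each link shows that, for $y\in Y$ and any link vector $g$,
\begin{equation}\label{eq:square}
\norm{y-g}_D^2+\norm{y}_w^2=\norm{y-\Theta g}_{D+w}^2+\norm{g}_c^2 .
\end{equation}
Let $Z$ be an $N^{-1}$-inverse of $L$. The transfer from $X$ is based on
\[
\widehat P=P-d\,Z\,d^T\diag(c)\,P ,
\]
which approximately removes from $Pu$ its best approximation by a gradient.

\begin{theorem}\label{thm:aux}
Let $B_X$ be a $\frac12$-inverse of $a+\Phi$. Then, on $Y$ and uniformly in $w$,
\begin{equation}\label{eq:B}
B=\diag(D_l+w_l)^{-1}+\Theta\,d\,Z\,d^T\Theta+\Theta\widehat PB_X\widehat P^T\Theta\ \simeq\ K_w^{-1}.
\end{equation}
\end{theorem}
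\begin{proof}
Since $\widehat Pu-Pu$ is in the range of $d$, we may replace $P$ by $\widehat P$ in Lemma~\ref{lem:regular}. With \eqref{eq:square} this gives
\[
K_w(y)\simeq\min_{u,\psi}\bigl\{\norm{y-\Theta(\widehat Pu+d\psi)}_{D+w}^2+a(u)+\norm{\widehat Pu+d\psi}_c^2\bigr\}.
\]
Write $\widehat Pu=g+d\eta$, with $g$ orthogonal to the range of $d$ in the $c$-inner product. Then $\norm{g}_c^2=\Phi(u)$. The accuracy of $Z$, \eqref{eq:Pbound} and \eqref{eq:aX} imply that $\norm{d\eta}_c^2\le N^{-2}\norm{Pu}_c^2\lesssim a(u)$. Therefore
\[
a(u)+\norm{\widehat Pu+d\psi}_c^2=a(u)+\Phi(u)+\norm{d\eta+d\psi}_c^2\simeq a(u)+\Phi(u)+\norm{d\psi}_c^2 .
\]
It follows that $K_w(y)$ is equivalent to the minimum of $\norm{r}_{D+w}^2+\psi^TZ^{-1}\psi+u^TB_X^{-1}u$ over all decompositions $y=r+\Theta d\psi+\Theta\widehat Pu$. By \eqref{eq:asl}, this minimum is $y^TB^{-1}y$.
\end{proof}

\begin{rem}\label{rem:hx}
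The usual transfer operator does not suffice. Divide the unit cube into cubes of side $h$, with the Kuhn triangulation in each. Let $\beta=1$, and let $\Gamma$ consist of all edges parallel to the $x_1$-axis. Consider the additive method formed from Jacobi smoothing, an exact solve on the gradients that vanish on $\Gamma$, and an exact $H^1$ solve on $X$, transferred by $\pi_h$ with the values on $\Gamma$ set to zero.

Let $p(x_2,x_3)$ be the hat function of an interior wire, and $\sigma=\pi_h((x_1-\frac12)\nabla p)$. Then $\sigma$ vanishes on $\Gamma$ and $\norm{\sigma}+\norm{\curl\sigma}\lesssim1$. Let $e_i^\pm$ be the edges that leave this wire at $x_1=ih$ in the directions $\pm x_2$, and put
\[
\ell(\tau)=\sum_{i=0}^{1/h}(ih-\tfrac12)(\tau_{e_i^+}+\tau_{e_i^-}).
\]
The functional $\ell$ annihilates the admissible gradients, since their potentials do not depend on $x_1$. The Cauchy--Schwarz inequality gives $|\ell(\tau)|\lesssim\norm{\tau}_D$ and $|\ell(\pi_hu)|\lesssim\norm{\nabla u}$. But $|\ell(\sigma)|\simeq h^{-1}$. By \eqref{eq:asl}, the smallest eigenvalue of the preconditioned matrix is $O(h^2)$, while the largest is at least $1$.
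\end{rem}

Apart from $B_X$, all operators in \eqref{eq:B} cost $\Ot(N)$. It remains to construct $B_X$.

\section{Multilevel methods for $a+\Phi$}\label{sec:multi}

Throughout this section the network is any network attached to the mesh. We first choose the coarse spaces, then show how to apply $\Phi$ on them, and finally set up the recursion.

Given $\Sep\subset\N$, the \emph{aggregates} are the single vertices of $\Sep$ and the connected components of the edge graph of the mesh after $\Sep$ is removed. That graph is connected and has bounded degree, so there are at most $C(1+|\Sep|)$ aggregates. Let $X(\Sep)$ consist of the fields in $X$ whose nodal values are constant on each aggregate. Enlarging $\Sep$ enlarges $X(\Sep)$.

\begin{lemma}\label{lem:aggregates}
Let $2\le H\le N^{1/3}$. In $\Ot(N)$ operations one can find $\Sep\subset\N$ such that
\[
|\Sep|\lesssim N/H,\qquad \min_{z\in X(\Sep)}\norm{u-z}_X^2\lesssim H^2a(u)\quad\text{for all }u\in X.
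\]
\end{lemma}
\begin{proof}
\emph{The cells.} Choose $\xi$ uniformly in $(0,1)^3$, and consider the half-open dyadic subcubes of $Q_0=\xi+[-1,1)^3$. Going from small cubes to large ones, select a cube if it contains at least $H^3$ vertices that lie in no previously selected cube. It then contains at most $8H^3$ such vertices. Select $Q_0$ as well. Let $\mathcal Q'$ be the closure of the selected family under taking smallest common ancestors, which at most doubles its size. Let $\mathcal Q$ consist of the cubes of $\mathcal Q'$ and all their children. Then $|\mathcal Q|\lesssim N/H^3$.

The cell of $Q\in\mathcal Q$ is $Q$ minus all smaller members of $\mathcal Q$. It is empty if $Q\in\mathcal Q'$. Otherwise it is $Q$, or it is $Q\setminus R$, where $R\ne Q$ is the smallest common ancestor of the members of $\mathcal Q'$ inside $Q$. The cells partition $Q_0$. All points of a cell have the same smallest selected cube, so a cell contains at most $8H^3$ vertices.

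Call an element \emph{cut} if it is not contained in the interior of one cell, and let $\Sep$ be the set of vertices of cut elements. Apart from $Q_0$, the cubes of $\mathcal Q'$ are branching cubes of the compressed octree of $\N$, which is built in $O(N\log N)$ operations \cite[Ch.\ 2]{harpeled}. Traversing it gives the cells and the cell of each vertex. Each element can then be tested in constant time.

\emph{The size of $\Sep$.} A cut element $T$ meets the boundary of some $Q\in\mathcal Q$, of side $s\le1$. Suppose first that $s\ge Hh_T$. Then $T$ meets a grid plane of the finest dyadic generation with side at least $Hh_T$. This has probability at most $3/H$.

It remains to count, for a fixed $Q$, the elements that meet $\partial Q$ and have $h_T>s/H$. Those with $2^{-j-1}s<h_T\le2^{-j}s$, where $j\ge0$, lie in a set of volume $O(2^{-j}s^3)$, so there are $O(4^j)$ of them. Each one with $h_T>s$ covers a fixed fraction of the concentric cube $3Q$, as is seen by shrinking it towards a point of contact. So there are $O(1)$ of those. Summing over $2^j\le H$ gives $O(H^2)$ elements.

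The expected number of cut elements is thus at most $3N/H+CH^2|\mathcal Q|\lesssim N/H$. We keep the best of $O(\log N)$ independent shifts.

\emph{The approximation property.} Extend $u$ to $H^1(\R^3)^3$ with norm at most $C\norm{u}_1$. On each cell $G$ there is a constant vector $z_G$ with
\begin{equation}\label{eq:ring}
\norm{u-z_G}_{L^6(G)}\lesssim\norm{\nabla u}_{G}.
\end{equation}
For a cube this is the scale invariant Sobolev--Poincar\'e inequality. For $G=Q\setminus R$, the interior of $(3R\cap Q)\setminus R$ is similar to one of four connected Lipschitz domains. Hence $u$ can be changed inside $R$ to a field in $H^1(Q)^3$ whose gradient has norm at most $C\norm{\nabla u}_G$. The inequality on $Q$ then gives \eqref{eq:ring}.

If $\nu\notin\Sep$, then $\omega_\nu$ lies in a single cell $G$, and we put $z_\nu=z_G$. On $\Sep$ we put $z_\nu=u_\nu$. Adjacent vertices outside $\Sep$ lie in the same cell, so $z\in X(\Sep)$. By \eqref{eq:holder} and \eqref{eq:ring},
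\[
\norm{u-z}_X^2\lesssim\sum_G(8H^3)^{2/3}\norm{u-z_G}^2_{L^6(G)}\lesssim H^2\norm{u}_1^2\lesssim H^2a(u).\qedhere
\]
\end{proof}

The restriction of $\Phi$ to $X(\Sep)$ is in general dense. The following lemma is the key to the method. It replaces this restriction by an equivalent form whose cost is governed by $|\Sep|$.

\begin{lemma}\label{lem:compress}
Let $\Sep\subset\N$. In $\Ot(N)$ operations one can construct a quadratic form $\widetilde\Phi$ on $X(\Sep)$ whose matrix is applied in $\Ot(1+|\Sep|)$ operations, and which satisfies
\[
\tfrac14\Phi(z)\le\widetilde\Phi(z)\le4\Phi(z)+CN^{-2}\norm{z}_X^2,\qquad z\in X(\Sep).
\]
\end{lemma}
\begin{proof}
\emph{Pieces and terminals.} The links assigned to the vertices of one aggregate form a subgraph of the network. We call the connected components of these subgraphs \emph{pieces}. Every link lies in exactly one piece. A node is a \emph{terminal} if it is the ground or lies in more than one piece. Since the network is connected, every piece has a terminal.

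Let $x$ be a terminal other than the ground. Its links are not all assigned to one aggregate. By (N2), either $\mu(x)$ or one of its neighbours is therefore in $\Sep$. By (N1) and (N2) there are $O(|\Sep|)$ such nodes, and each has boundedly many links. The ground lies in at most one piece for each aggregate. So if the piece $p$ has $k_p$ terminals, then
\begin{equation}\label{eq:terminals}
\sum_pk_p\lesssim1+|\Sep| .
\end{equation}

\emph{Cell problems.} Let $\norm{\cdot}_p$ be the $c$-norm over the links of $p$, and let $z_p\in\R^3$ be the value of $z$ on the corresponding aggregate. On $p$ we have $Pz=\sum_{i=1}^3z_p^it^i$, where $t^i_l$ is the $i$th component of $t_l$. Let $\chi^i_p$ minimize $\norm{t^i-d\chi}_p$ over functions on the nodes of $p$. By Theorem~\ref{thm:graph}(i), with any node of $p$ as ground, we compute $\tilde\chi_p^i$ with $\norm{d(\chi_p^i-\tilde\chi_p^i)}_p\le N^{-1}\norm{t^i}_p$. Put
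\[
\chi_p=\sum_iz_p^i\chi_p^i,\qquad \tilde\chi_p=\sum_iz_p^i\tilde\chi_p^i,\qquad \delta_p=\norm{d(\chi_p-\tilde\chi_p)}_p,\qquad M_p(z)=\norm{Pz-d\tilde\chi_p}_p^2 .
\]
The form $M_p$ is a $3\times3$ matrix acting on $z_p$, and we store it. By the Cauchy--Schwarz inequality and \eqref{eq:Pbound},
\begin{equation}\label{eq:delta}
\sum_p\delta_p^2\lesssim N^{-2}\norm{z}_X^2,\qquad \sum_p\norm{d\tilde\chi_p}_p^2\lesssim\norm{z}_X^2 .
\end{equation}
For every $\psi$ we have $\norm{Pz-d\psi}_p^2=\norm{Pz-d\chi_p}_p^2+\norm{d(\psi-\chi_p)}_p^2$. In particular $M_p(z)=\norm{Pz-d\chi_p}_p^2+\delta_p^2$. The triangle inequality now gives
\begin{equation}\label{eq:split}
\tfrac12\norm{Pz-d\psi}_p^2\le M_p(z)+\norm{d(\psi-\tilde\chi_p)}_p^2\le2\norm{Pz-d\psi}_p^2+3\delta_p^2 .
\end{equation}

\emph{Elimination.} A node that is not a terminal occurs in only one piece. Minimizing over the values at these nodes turns $\norm{d(\psi-\tilde\chi_p)}_p^2$ into $\Sigma_p(\psi-\tilde\chi_p)$, where $\Sigma_p$ is the Schur complement of $p$ on its terminals. Note that $\Sigma_p$ does not depend on $z$. We replace it by the sparse form $\widetilde\Sigma_p$ from Theorem~\ref{thm:graph}(ii).

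The graph of $\widetilde\Sigma_p$ is connected, since its kernel is that of $\Sigma_p$. The union of these graphs is thus a network on the terminals, with weights $c'$ and, by \eqref{eq:terminals}, with $\Ot(1+|\Sep|)$ links. For a link $l$ coming from $p$, let $(P'z)_l$ be the increment of $\tilde\chi_p$ along $l$. This is a linear function of $z_p$, whose three coefficients we store. For potentials $\psi$ on the terminals set
\[
\mathcal J(z,\psi)=\sum_pM_p(z)+\norm{P'z-d\psi}_{c'}^2=\sum_p\bigl[M_p(z)+\widetilde\Sigma_p(\psi-\tilde\chi_p)\bigr].
\]
Sum \eqref{eq:split} over $p$, minimize over $\psi$, and use \eqref{eq:delta}. This yields
\[
\tfrac14\Phi(z)\le\min_\psi\mathcal J(z,\psi)\le4\Phi(z)+CN^{-2}\norm{z}_X^2 .
\]
Also $\mathcal J(z,0)\le\sum_p[M_p(z)+2\norm{d\tilde\chi_p}_p^2]\lesssim\norm{z}_X^2$. Let $\widetilde\Phi$ be the form given by Lemma~\ref{lem:min}, with $E_0=0$ and an $N^{-1}$-inverse of the Laplacian of the terminal network. It satisfies the stated bounds, and applying it involves only the matrices $M_p$, $P'$ and the terminal network. The setup for each piece is nearly linear in its number of links, so the total is $\Ot(N)$.
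\end{proof}

As in \cite{baerland}, the forms on the different levels are not inherited. For $H\ge1$ we define on $X$
\[
q_H(z)=\Phi(z)+\min_{u\in X}\bigl\{H^2a(u)+\norm{z-u}_X^2\bigr\}.
\]
The second term is the quadratic $K$-functional of interpolation theory. From \eqref{eq:aX} and \eqref{eq:Pbound} we obtain
\begin{equation}\label{eq:q}
q_1\simeq a+\Phi,\qquad N^{-2/3}\norm{z}_X^2\lesssim q_H(z)\lesssim\norm{z}_X^2,\qquad q_H\le q_{\gamma H}\le\gamma^2q_H\quad(\gamma\ge1).
\end{equation}
Indeed, the upper bounds in the first two statements follow by taking $u=z$ and $u=0$. The lower bounds follow by writing $z=u+(z-u)$.

The form $q_H$ is itself the form $\Phi$ of a larger network. To see this, add nodes $(\nu,i)$ for $\nu\in\N$ and $i=1,2,3$, whose potentials represent the components of $u$. For each edge $e=[\nu,\mu]$, link $(\nu,i)$ to $(\mu,i)$ with weight $H^2h_e$ and $t_l=0$. Link the ground to $(\nu,i)$ twice: once with weight $H^2m_\nu$ and $t_l=0$, and once with weight $h_\nu$ and $t_l$ the $i$th unit vector. Assign all these links to $\nu$. Conditions (N1)--(N3) hold uniformly in $H$, because the links whose weights depend on $H$ have $t_l=0$. So Lemma~\ref{lem:compress} applies to $q_H$.

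We can now define the levels. Let $\gamma=\lceil\exp\sqrt{\log N}\rceil$ and $H_k=\gamma^k$, and let $J$ be the least integer with $H_J\ge N^{1/3}$. For $0<k<J$, let $\Sep_k$ be the union of the sets that Lemma~\ref{lem:aggregates} gives for $H_k,\dots,H_{J-1}$. Put $\Sep_0=\N$, $X_k=X(\Sep_k)$ for $k<J$, and $X_J=\{0\}$. Thus
\[
X=X_0\supset X_1\supset\dots\supset X_J,\qquad 1+|\Sep_k|\lesssim N/H_k\quad(k<J).
\]
The orthogonal projection $\Pi_k$ of $X$ onto $X_k$, in the norm $\norm{\cdot}_X$, satisfies
\begin{equation}\label{eq:approx}
\norm{u-\Pi_ku}_X^2\lesssim H_k^2\,a(u),\qquad 0\le k\le J,
\end{equation}
where the case $k=J$ is \eqref{eq:aX}. For $k<J$ we apply Lemma~\ref{lem:compress} to $q_{H_k}$ and $\Sep_k$. Let $A_k$ be the operator on $X_k$ that represents the resulting form in the inner product of $X$. By \eqref{eq:q},
\begin{equation}\label{eq:Ak}
(A_kz,z)_X\simeq q_{H_k}(z),\qquad z\in X_k .
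\end{equation}
Operators on $X_J$ are understood to be zero. Each $A_k$ is built directly from the fine network, so the constants in \eqref{eq:Ak} do not accumulate from level to level.

\begin{lemma}\label{lem:twolevel}
For $0\le k<J$ we have, on $X_k$,
\[
A_k\lesssim A_{k+1}\Pi_{k+1}+(I-\Pi_{k+1})\lesssim\gamma^2A_k .
\]
\end{lemma}
\begin{proof}
Write $q=q_{H_{k+1}}$ and $\Pi=\Pi_{k+1}$. For any $z,u\in X$ we have $\norm{z-\Pi z}_X\le\norm{z-u}_X+\norm{u-\Pi u}_X$. Using \eqref{eq:approx} and minimizing over $u$, we get $\norm{z-\Pi z}_X^2\lesssim q(z)$. On the other hand, $q(z-\Pi z)\lesssim\norm{z-\Pi z}_X^2$ by \eqref{eq:q}. The triangle inequality therefore gives
\[
q(z)\simeq q(\Pi z)+\norm{z-\Pi z}_X^2 .
\]
The claim follows from \eqref{eq:Ak} and $q_{H_k}\le q\le\gamma^2q_{H_k}$.
\end{proof}

\begin{theorem}\label{thm:multi}
For every network attached to the mesh, a $\frac12$-inverse $B_X$ of $a+\Phi$ is available at cost $\W(N)$. The setup takes $\Ot(N)$ operations.
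\end{theorem}
\begin{proof}
We construct $\frac12$-inverses $B_k$ of $A_k$ for $k=J-1,\dots,0$. Given $B_{k+1}$, the operator $B_{k+1}\Pi_{k+1}+(I-\Pi_{k+1})$ preconditions $A_k$ with condition number $O(\gamma^2)$, by Lemma~\ref{lem:twolevel}. By \eqref{eq:cheb}, at most $C_0\gamma$ Chebyshev steps define $B_k$. Here $C_0\ge1$ depends only on $\Omega$ and the shape regularity.

Elements of $X_k$ are stored by their values on the aggregates. Then $\Pi_{k+1}$ is a weighted averaging of cost $O(\dim X_k)$, and $A_k$ costs $\Ot(N/\gamma^k)$. The work $W_k$ for one application of $B_k$ therefore satisfies $W_J=0$ and
\[
W_k\le C_0\gamma\bigl(W_{k+1}+\Ot(N/\gamma^k)\bigr).
\]
It follows that
\[
W_0\le\sum_{k=0}^{J-1}(C_0\gamma)^{k+1}\,\Ot(N/\gamma^k)\le JC_0^J\gamma\,\Ot(N).
\]
Since $J\le1+\frac13\sqrt{\log N}$, this is at most $\W(N)$. By \eqref{eq:q} and \eqref{eq:Ak}, the matrix $B_0\diag(h_\nu)^{-1}$ is spectrally equivalent to $(a+\Phi)^{-1}$.

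The matrix of $\Phi$ cannot be applied exactly at this cost, so a last step is needed to reach the stated accuracy. Let $\Phi'$ be the form given by Lemma~\ref{lem:min} for $\norm{Pu-d\psi}_c^2$, with $E_0=0$ and $\eps$ a sufficiently small constant multiple of $N^{-1}$. It costs $\Ot(N)$, and $\Phi\le\Phi'\le\Phi+\frac14a$ by \eqref{eq:Pbound} and \eqref{eq:aX}. A bounded number of Chebyshev steps gives a $\frac14$-inverse of $a+\Phi'$, and this is a $\frac12$-inverse of $a+\Phi$. The setup consists of that for $\Phi'$ and at most $J$ uses of each of Lemmas~\ref{lem:aggregates} and \ref{lem:compress}.
\end{proof}

The matrix $K_w$ is sparse, so Theorems~\ref{thm:aux} and \ref{thm:multi} and \eqref{eq:cheb} give the following.

\begin{cor}\label{cor:Kw}
In the edge case and in the face case, for all weights $w_l\in(0,\infty]$, an $\eps$-inverse of $K_w$ is available at cost $\W(N)\log(1/\eps)$. The setup takes $\Ot(N)$ operations.
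\end{cor}

\section{Applications}\label{sec:appl}

\subsection{Conductivity and trace constraints}
Let $\beta>0$ be elementwise constant, and put
\[
\Lambda(\sigma)=\norm{\curl\sigma}^2+(\beta\sigma,\sigma),\qquad\sigma\in V_h .
\]
Let $\Gamma$ be any set of edges, with coupling parameters $\rho_e\in(0,\infty]$, and put $\rho_e=0$ off $\Gamma$. A term with an infinite weight stands for the constraint that the quantity it multiplies vanishes. Problem \eqref{eq:problem} is the case $\rho=\infty$ on $\Gamma$.

\begin{theorem}\label{thm:main}
For all $\beta$, $\Gamma$ and $\rho$, an $\eps$-inverse of the form
\[
\Lambda_\rho(\sigma)=\Lambda(\sigma)+\sum_{e\in\Gamma}\rho_e\sigma_e^2
\]
is available at cost $\W(N)\log(1/\eps)$, with a setup of $\Ot(N)$ operations. The constants depend only on $\Omega$ and the shape regularity of the mesh. For $\eps=\frac12$ the condition number is at most $3$.
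\end{theorem}
\begin{proof}
Put $\beta_e=\sum_{T\supset e}\beta_Th_T$ and $w_e=\beta_e+\rho_e$. The equivalences \eqref{eq:scaling} hold element by element, so $(\beta\sigma,\sigma)\simeq\sum_e\beta_e\sigma_e^2$ uniformly in $\beta$. Hence $\Lambda_\rho\simeq K_w$ in the edge case. Apply Corollary~\ref{cor:Kw} with accuracy $\frac12$, and then \eqref{eq:cheb}.
\end{proof}

We turn to the multiplier in \eqref{eq:saddle}, with $\mathsf T\sigma=(\sigma_e)_{e\in\Gamma}$. Its preconditioner is the energy of a nearly optimal extension from $\Gamma$.

\begin{theorem}\label{thm:trace}
For all $\beta$, $\Gamma$ and $\rho$, a symmetric matrix $B_\Gamma$ with $S^{-1}\le B_\Gamma\le2S^{-1}$ is available at cost $\W(N)$, with a setup of $\Ot(N)$ operations.
\end{theorem}
\begin{proof}
By \eqref{eq:asl}, for $x\in\R^\Gamma$,
\[
x^TS^{-1}x=\min_\sigma\mathcal J(x,\sigma),\qquad \mathcal J(x,\sigma)=\Lambda(\sigma)+\sum_{e\in\Gamma}\rho_e(\sigma_e-x_e)^2 .
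\]
The free variables are the $\sigma_e$ with $\rho_e<\infty$, and $\mathcal J(0,\cdot)=\Lambda_\rho$. We will find a linear map $x\mapsto\sigma^0$, of cost $O(N)$ together with its transpose, such that $\mathcal J(x,\sigma^0)\le C_1N^3\,x^TS^{-1}x$ with a constant $C_1\ge1$. The theorem then follows from Lemma~\ref{lem:min} and Theorem~\ref{thm:main}, with $\eps^2=(C_1N^3)^{-1}$.

Let $w$ be as in the preceding proof, and $\Theta$ and $c$ as in section~\ref{sec:aux}. Put $g_e=\rho_ex_e/w_e$, read as $x_e$ if $\rho_e=\infty$ and as $0$ off $\Gamma$. Lumping the mass term and completing the square, we get
\[
\mathcal J(x,\sigma)\simeq K(\sigma)+\norm{\sigma-g}_w^2+r(x),\qquad\sigma-g\in Y,
\]
where $r(x)\ge0$ does not depend on $\sigma$. Lemma~\ref{lem:regular} and \eqref{eq:square}, followed by \eqref{eq:Pbound} and \eqref{eq:aX}, give
\begin{equation}\label{eq:lower}
K(\sigma)+\norm{\sigma-g}_w^2\gtrsim\min_{u,\psi}\bigl\{a(u)+\norm{Pu+d\psi-g}_c^2\bigr\}\gtrsim N^{-2/3}\min_\psi\norm{d\psi-g}_c^2 .
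\end{equation}

Take a spanning tree of maximal $c$-weight, a standard device in support graph preconditioning. Let $\psi^0$ be the potential with $d\psi^0=g$ on the tree. For an edge $e$ outside the tree and any $\psi$, the number $(d\psi^0-g)_e$ is the signed sum of $d\psi-g$ around the cycle that $e$ closes. All weights on that cycle are at least $c_e$. Hence $c_e(d\psi^0-g)_e^2\lesssim N\norm{d\psi-g}_c^2$.

Put $\sigma^0=g+\Theta(d\psi^0-g)$. By \eqref{eq:Kbasic} and \eqref{eq:square},
\[
K(\sigma^0)+\norm{\sigma^0-g}_w^2\lesssim\norm{\sigma^0-d\psi^0}_D^2+\norm{\sigma^0-g}_w^2=\norm{d\psi^0-g}_c^2\lesssim N^2\min_\psi\norm{d\psi-g}_c^2 .
\]
Comparison with \eqref{eq:lower} gives the required bound for $\sigma^0$.
\end{proof}

\begin{rem}
Let $B$ be a $\frac12$-inverse of $\Lambda$. Then $\diag(B,B_\Gamma)$ preconditions $\mathcal A$ with a condition number bounded by an absolute constant. Indeed, scale $\mathcal A$ symmetrically by $\diag(\Lambda,S)^{-1/2}$. It splits into an identity block and blocks $\bigl(\begin{smallmatrix}1&s\\ s&s^2-1\end{smallmatrix}\bigr)$, where $s\in[0,1]$ runs through the singular values of $S^{-1/2}\mathsf T\Lambda^{-1/2}$. These blocks have determinant $-1$ and trace in $[0,1]$.
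\end{rem}

\subsection{A coefficient in the curl term}
The face case allows us to move the arbitrary coefficient to the other term. There are no trace constraints in the next theorem.

\begin{theorem}\label{thm:alpha}
Let $\alpha_f\ge0$ be arbitrary face weights and $\kappa=2+\max_f\alpha_f/h_f$. An $\eps$-inverse of
\[
\mathsf A=\Cm^T\diag(\alpha_f)\Cm+\diag(h_e)
\]
is available at cost $\W(N)\log\kappa\,\log(1/\eps)$. The same holds for the form $(\alpha\curl\sigma,\curl\sigma)+\norm{\sigma}^2$ on $V_h$, for any elementwise constant $\alpha\ge0$, with $\kappa=2+\max_T\alpha_T/h_T^2$.
\end{theorem}
\begin{proof}
Put $w_f=1/\alpha_f\in(0,\infty]$. By \eqref{eq:asl},
\[
b^T\mathsf A^{-1}b=\min_{y\in Y}\mathcal J(b,y),\qquad\mathcal J(b,y)=\sum_eh_e^{-1}(b-\Cm^Ty)_e^2+\norm{y}_w^2 .
\]
Here $\mathcal J(0,\cdot)$ is the form $K_w$ of the face case. Since $\mathsf A\lesssim\kappa\diag(h_e)$, we have $\mathcal J(b,0)\lesssim\kappa\,b^T\mathsf A^{-1}b$. Lemma~\ref{lem:min} with $E_0=0$ and Corollary~\ref{cor:Kw} give a matrix between $\mathsf A^{-1}$ and $2\mathsf A^{-1}$ at cost $\W(N)\log\kappa$. Now use \eqref{eq:cheb}. By \eqref{eq:scaling}, the second form is equivalent to $\mathsf A$ with $\alpha_f=\sum_{T\supset f}\alpha_T/h_T$.
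\end{proof}

\subsection{Fractional powers and subcomplexes}
Let $V$ be one of the following spaces:
\begin{enumerate}
\item[(a)] the fields in $V_h$ that vanish on an arbitrary set of edges;
\item[(b)] the restrictions of $V_h$ to an arbitrary union $\omega$ of elements.
\end{enumerate}
Case (a) includes essential boundary conditions on any union of elements, and case (b) corresponds to natural ones. Define $\Lambda_h:V\to V$ by $(\Lambda_h\sigma,\tau)=(\sigma,\tau)+(\curl\sigma,\curl\tau)$, with integrals over $\omega$ in case (b). Its powers are the $H(\curl)$ counterparts of the fractional operators in \cite{baerland}.

\begin{cor}\label{cor:frac}
For every $s\in[-1,1]$, an $L^2$-symmetric operator $B^{(s)}$ on $V$ with
\[
\tfrac14\Lambda_h^s\le B^{(s)}\le\tfrac32\Lambda_h^s
\]
is available at cost $\W(N)\log^3(4/h_{\min})$, where $h_{\min}=\min_Th_T$. The constants do not depend on $s$ or $V$.
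\end{cor}
\begin{proof}
The spectrum of $\Lambda_h$ lies in $[1,2^m]$, with $1\le m\lesssim\log(4/h_{\min})\lesssim N$. Put $r_\tau(\lambda)=\tau/(\tau+\lambda-1)$ for $\tau\ge1$. Applying $r_\tau(\Lambda_h)$ means solving a system with the form $\norm{\sigma}^2+\tau^{-1}\norm{\curl\sigma}^2$. In case (a) this is covered by Theorem~\ref{thm:main}. In case (b) take $\alpha=\tau^{-1}$ on $\omega$ and $\alpha=0$ elsewhere. The corresponding matrix $\mathsf A$ is block diagonal with respect to the edges of $\omega$ and the remaining edges, and its first block is equivalent to our form. So Theorem~\ref{thm:alpha} applies. In both cases we obtain $r_\tau(\Lambda_h)$ up to a factor $1\pm2^{-m-1}$, in the sense of forms, at cost $\W(N)m^2$.

The exponents $-1$, $0$ and $1$ are now clear. For $0<\vartheta<1$ we have
\[
\lambda^{-\vartheta}=\int_1^\infty r_\tau(\lambda)\,d\mu(\tau),\qquad d\mu(\tau)=\frac{\sin\pi\vartheta}{\pi}\,\frac{d\tau}{\tau(\tau-1)^{\vartheta}} .
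\]
Let $I_j=[2^j,2^{j+1})$ for $0\le j<m$, and $I_m=[2^m,\infty)$. On $[1,2^m]$ we have $r_{2^j}\le r_\tau\le2r_{2^j}$ for $\tau\in I_j$. Hence
\[
\tfrac12\lambda^{-\vartheta}\le\sum_{j=0}^m\mu(I_j)\,r_{2^j}(\lambda)\le\lambda^{-\vartheta}.
\]
Inserting the approximations of $r_{2^j}(\Lambda_h)$ settles $s=-\vartheta$. For $s=1-\vartheta$ we multiply by $\lambda$ and use $\lambda r_\tau(\lambda)=\tau-(\tau-1)r_\tau(\lambda)$. This function is at least $1$, and inserting the approximation on the right changes the corresponding operator by at most $\frac12$ in norm.
\end{proof}

Finally, let $\mathcal K$ be any simplicial subcomplex of the mesh. Let $\mathsf G_{\mathcal K}$ and $\Cm_{\mathcal K}$ be its edge--vertex and face--edge incidence matrices, so that $\Delta=\Cm_{\mathcal K}^T\Cm_{\mathcal K}+\mathsf G_{\mathcal K}\mathsf G_{\mathcal K}^T$ is its combinatorial $1$-Laplacian. We write $|\cdot|$ for the Euclidean norm and $\Delta^+$ for the pseudoinverse.

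\begin{cor}
Suppose that the mesh is quasi-uniform, and let the constants depend on this as well. For every $\mathcal K$ and $b$, a vector $x$ with $|x-\Delta^+b|\le\eps|b|$ can be computed in $\W(N)\log^2(1/\eps)$ operations, with probability at least $1-1/N$.
\end{cor}
\begin{proof}
Put $U=\Cm_{\mathcal K}^T\Cm_{\mathcal K}$ and $L_0=\mathsf G_{\mathcal K}^T\mathsf G_{\mathcal K}$. Then $\Delta^+=U^++\mathsf G_{\mathcal K}(L_0^+)^2\mathsf G_{\mathcal K}^T$. The nonzero eigenvalues of the unweighted graph Laplacian $L_0$ are $\gtrsim N^{-2}$, so the second term is handled by Theorem~\ref{thm:graph}(i) and \eqref{eq:cheb} on each component.

We claim that the nonzero eigenvalues of $U$ are $\gtrsim N^{-3}$. Let $y$ be supported on the faces of $\mathcal K$. The face case of Lemma~\ref{lem:regular}, together with \eqref{eq:aX} and \eqref{eq:Pbound}, gives a potential $\psi$ with $|y-d\psi|\lesssim N^{1/3}|\Cm_{\mathcal K}^Ty|$. Delete the faces of $\mathcal K$ from the network. On each remaining component replace $\psi$ by one of its values there, choosing $0$ on the component of the ground, and call the result $\psi'$. As $y$ vanishes on the remaining links, summation along paths gives $\max|\psi-\psi'|\lesssim N^{1/2}|y-d\psi|$. Thus $|y-d\psi'|\lesssim N^{4/3}|\Cm_{\mathcal K}^Ty|$. The vector $d\psi'$ is supported on $\mathcal K$ and lies in $\ker\Cm_{\mathcal K}^T$, which proves the claim.

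It follows that $(U+t)^{-1}U(U+t)^{-1}$ differs from $U^+$ by $O(tN^6)$ in norm. Choose $t$ to be a small constant multiple of $\eps N^{-6}$. With $h=\max_Th_T$, the matrix $(h/t)(U+t)$ is equivalent to a decoupled diagonal block of $\mathsf A$, for $\alpha_f=h/t$ on $\mathcal K$ and $\alpha_f=0$ elsewhere. Theorem~\ref{thm:alpha} and \eqref{eq:cheb} give $(U+t)^{-1}$, to a relative accuracy that is a small multiple of $\eps t^2$, at cost $\W(N)\log^2(1/\eps)$. Since $U$ has bounded norm, this accuracy suffices.
\end{proof}

\end{document}
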